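# A Sharp Threshold for Chaos in Mean-Field Feedback Ising Neural Networks on Heterogeneous Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising network with homeostatic feedback has planar mean-field dynamics when all degrees are equal, and so cannot be chaotic. We ask whether unequal degrees alone can make it chaotic, and answer within the heterogeneous mean-field equations for uncorrelated graphs with finite degree variance. At inverse temperature $\beta$ and feedback strength $c$, some degree distribution produces a horseshoe if and only if $\beta c>1/4$. For $\beta c\le 1/4$, every distribution obeys the Poincaré–Bendixson theorem. For $\beta c>1/4$, Shilnikov loops occur for truncated power laws with large minimum degree, large cutoff and exponent near $2.39$. More generally, we consider smooth families of distributions in which the hubs pass from locking in one orientation to reversing. At that transition, in the limit of large connectivity, the exact threshold is $4\beta c\,\mathrm{Var}(k)=\langle k^2\rangle$. For each value of $\beta c$ in $[3/2,2]$, we also prove that suitable bimodal distributions have strange attractors for a set of temperatures of positive measure.

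## I. Introduction

Irregular collective activity in a neural population can come from noise, from the internal complexity of the neurons, or from their wiring. Minimal models allow these sources to be examined one at a time.

In the feedback Ising model, binary neurons excite one another while a common field opposes their mean activity [1,2]. The model has been fitted to recordings of the resting brain [3]. With homogeneous connectivity its mean-field equations are planar, like those of the dissipative Curie–Weiss model [4], so chaos is excluded. Chaos has been found numerically in richer settings, such as feedback Potts models [2] and excitatory–inhibitory populations with homeostatic plasticity [5].

Poggialini, Topal, Lombardi and De Martino [6] recently extended the theory to arbitrary degree distributions. The activity per neuron then differs from the activity per synapse, and a phase-separated state appears in which hubs and periphery have opposite signs. They analyze fixed points and limit cycles, and suggest richer local dynamics as a route to more complex bifurcations. Their equations, however, already have three dimensions. Can the degree distribution alone generate chaos, and how much feedback does that take?

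Here we answer this question for the equations of Ref. [6]. We call the flow *chaotic* if it contains a horseshoe, which implies positive topological entropy. There are three results.

1. Chaos is impossible if $\beta c\le1/4$. It is also impossible if $4\beta c\,\mathrm{Var}(k)/\langle k^2\rangle$ is below one by an explicit margin, which vanishes at large connectivity.
2. Both bounds are sharp. At large connectivity, and with $4\beta c\,\mathrm{Var}(k)/\langle k^2\rangle>1$, a smooth family of distributions cannot pass from locked hubs to reversing hubs without becoming chaotic.
3. For $3/2\le\beta c\le2$, two degree classes suffice for a strange attractor.

The first result uses Hirsch's theory of competitive systems [7,8]. Non-orthant cones were used for this purpose in Ref. [9], and related ideas were applied to integral feedback in Ref. [10]. Our contribution is a curved cone that depends on only two moments of the degree. The second result uses Shilnikov's theorem [11]. Loops that follow a slow or sliding manifold are known in other systems [12,13]; here we locate them for general families of distributions. The third result combines an explicit heteroclinic cycle with the known mechanism for attractors near a dissipative saddle-focus [14,15].

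Section II contains the results and their proofs, and Sec. III discusses their scope. The Appendix gives the rescaling of a return map.

## II. Results

Let $p_k$ be a degree distribution with $0<\langle k^2\rangle<\infty$. Write
$$z=\langle k\rangle,\qquad \alpha=\frac{\langle k^2\rangle}{z},\qquad \Delta=\frac{\mathrm{Var}(k)}{\langle k^2\rangle}=1-\frac z\alpha .$$
For $\beta,c>0$, the heterogeneous mean-field equations [6] are
$$\dot m_k=-m_k+\tanh\beta(ku+h),\qquad \dot h=-cm, \tag{1}$$
where $m=\sum_kp_km_k$ and $u=\sum_kkp_km_k/z$.

Choose a degree scale $n>0$, and set $x=k/n$, $b=\beta n$, $U=bu$, $H=\beta h$ and $g=\beta c$. Equation (1) closes on three variables:
$$\dot U=-U+bG,\qquad \dot m=-m+F,\qquad \dot H=-gm, \tag{2}$$
$$F=\langle\tanh(xU+H)\rangle,\qquad G=\langle x\tanh(xU+H)\rangle/\langle x\rangle .$$
Each $m_k$ solves a stable linear equation driven by $(U,H)$. Thus (1) and (2) have the same bounded complete orbits.

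The region $|m|,|u|\le1$ is forward invariant and attracting. Moreover $\frac{d}{dt}(H-gm)=-gF$, and $F\to\pm1$ uniformly there as $H\to\pm\infty$. The flow therefore has a compact global attractor.

Put $a_j=\langle x^j\operatorname{sech}^2(xU+H)\rangle$ and $B=b/\langle x\rangle$. The perturbations $v=\delta U$ and $\mu=-\delta H/g$, with $\dot\mu=\delta m$, obey
$$\dot v=(Ba_2-1)v-gBa_1\mu,\qquad \ddot\mu+\dot\mu+ga_0\mu=a_1v. \tag{3}$$
At a fixed point, the characteristic polynomial is
$$\chi(s)=Q(s)(s+1-Ba_2)+gBa_1^2,\qquad Q(s)=s^2+s+ga_0. \tag{4}$$

### A. Regular dynamics below the threshold

**Theorem 1.** *Suppose that*
$$\boxed{\,4\beta c\le1\qquad\text{or}\qquad 4\beta c\,\Delta+\left(\frac{2cz}{\alpha^2}\right)^2\le1.\,} \tag{5}$$
*Then every $\omega$-limit set of (2) that contains no fixed point is a periodic orbit. Every recurrent point is fixed or periodic, and the topological entropy is zero.*

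We use Hirsch's theorem [7] in its form for general cones [8, Theorems 3.3 and 3.4]. Suppose a flow on $\mathbb R^3$ preserves, in backward time, the order defined by a closed, convex, pointed cone with nonempty interior. Then the flow on each compact limit set is topologically equivalent to that on a compact invariant set of a Lipschitz planar system. A compact limit set without fixed points is a periodic orbit.

*Proof.* Take $\theta=0$ in the first case of (5), and $\theta=\langle x\rangle/\langle x^2\rangle$ in the second. Put $\epsilon=g\theta^2/B$, which equals $cz/\alpha^2$ in the second case. In both cases,
$$g\langle(1-\theta x)^2\rangle+\epsilon^2\le\tfrac14. \tag{6}$$

Let a prime denote $-d/dt$. For $\mu>0$, the ratios $r=v/(g\mu)$ and $w=\mu'/\mu$ satisfy
$$r'=(1-w)r+B(a_1-ra_2),\qquad w'=w(1-w)-g(a_0-ra_1).$$
For $r\ge0$ define
$$\phi=\max(2\theta-r,0),\qquad \Pi(r)=\tfrac12-\epsilon+\frac{g\phi^2}{2B}.$$
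The function $\Pi$ is convex, with values in $[\frac12-\epsilon,\frac12+\epsilon]\subset[0,1]$. Hence the closure $\mathcal K$ of $\{\mu>0,\ r\ge0,\ w\ge\Pi(r)\}$ is a convex, pointed cone with nonempty interior. It does not depend on the state.

On the face $\mu=0$ we have $\mu'\ge0$. On the face $r=0$ we have $r'=Ba_1>0$. On the curved face $w=\Pi(r)$,
$$\big(w-\Pi(r)\big)'=w(1-w)+\frac gB\,\phi r(1-w)-g\big\langle(1-rx)(1-\phi x)\operatorname{sech}^2(xU+H)\big\rangle .$$
The first term is at least $\frac14-\epsilon^2$, and the second is nonnegative. For the third, we use
$$(1-rx)(1-\phi x)\le(1-\theta x)^2 .$$
For $r\le2\theta$ this holds because $r+\phi=2\theta$. For $r>2\theta$ it follows from $1-rx\le1-2\theta x$. By (6), the whole expression is nonnegative.

Thus (3) preserves $\mathcal K$ in backward time. Integrating along segments between initial conditions shows that the backward flow preserves the order defined by $\mathcal K$, so Hirsch's theorem applies.

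Recurrent points of planar flows are fixed or periodic, so the same holds for (2). By Poincaré recurrence, such points carry every invariant probability measure. The variational principle then gives zero entropy. ∎

For Erdős–Rényi graphs $\Delta=1/(z+1)$, so at fixed $c$ and large $z$ chaos is excluded up to $\beta c\approx z/4$.

### B. Chaos between locking and reversal

#### 1. Two types of degree distribution

Let $\rho$ be a positive probability density on $[1,R]$, with median $\tilde x$. At low temperature, a class points up if $x$ exceeds $\kappa=-H/U$ and down otherwise. The resulting magnetizations per node and per edge are
$$M(\kappa)=\int\operatorname{sgn}(x-\kappa)\rho\,dx,\qquad W(\kappa)=\frac{\int x\operatorname{sgn}(x-\kappa)\rho\,dx}{\int x\rho\,dx}.$$
The opposing field that holds the boundary at $\kappa\ge0$ is $-h/n=\psi(\kappa)$, where
$$\psi(\kappa)=\kappa W(\kappa).$$

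The feedback strengthens this field until $\kappa$ reaches the median. If $\psi$ attains its maximum earlier, the hubs collapse first. We therefore call $\rho$ **reversing** if all maximizers of $\psi$ lie strictly below $\tilde x$, and **locking** if all lie strictly above it.

**Theorem 2.** *Fix $\beta,c>0$. Let $\rho_\lambda(x)$ be probability densities, smooth and positive for $(\lambda,x)\in[0,1]\times[1,R]$. Suppose that $\rho_0$ is locking, $\rho_1$ is reversing, and*
$$\boxed{\,4\beta c\,\Delta(\rho_\lambda)>1\quad\text{for all }\lambda.\,}$$
*Take $p_k\propto\rho_\lambda(k/n)$ on the integers $n\le k\le Rn$. For every sufficiently large $n$, there is $\lambda_*\in(0,1)$ at which the paramagnetic point is a saddle-focus with a homoclinic orbit. The flow is chaotic on an open interval of $\lambda$ containing $\lambda_*$.*

We use Shilnikov's theorem [11]. If a fixed point of a smooth three-dimensional flow has a homoclinic orbit and eigenvalues $s_u$, $-\sigma\pm i\Omega$, with $s_u>\sigma>0$ and $\Omega\ne0$, then the flow has hyperbolic horseshoes. These persist under small perturbations.

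The proof occupies the next four subsections. We follow the unstable manifold of the origin until it returns to a plane $U=U_0$. We then show that the return point crosses the stable manifold as $\lambda$ varies.

#### 2. Estimates and departure from the origin

For $0<U\le b$,
$$a_0+|F-M(\kappa)|+|G-W(\kappa)|\le\frac CU,\qquad a_2-\frac{a_1^2}{a_0}\le\frac C{U^3}, \tag{7}$$
where $C$ depends only on $\beta$ and the family $\rho_\lambda$.

To see this, note that $p_k=O(1/n)$ and that the arguments $xU+H$ have spacing $U/n\le\beta$. An exponentially decaying function of $xU+H$ therefore has average $O(1/n+1/U)=O(1/U)$. Apply this to $\operatorname{sech}^2t$, $\tanh t-\operatorname{sgn}t$ and $t^2\operatorname{sech}^2t$. Replacing sums by integrals costs $O(1/n)$. For the last bound, use $a_2-a_1^2/a_0\le\langle(x-\kappa)^2\operatorname{sech}^2(xU+H)\rangle$.

We choose $U_0$ so large that $ga_0<1/4$ for $U_0\le U\le b$, and that the errors in (7) are smaller than the fixed margins used below. We then take $n$ large. The letter $\delta$ denotes positive constants independent of $n$ and $\lambda$.

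At the origin $a_j=\langle x^j\rangle$. By (4), one eigenvalue is asymptotic to $B\langle x^2\rangle$ as $n\to\infty$. The other two tend to the roots
$$-\tfrac12\pm i\sqrt{g\Delta-\tfrac14}$$
of $s^2+s+g\Delta$. Shilnikov's eigenvalue condition therefore holds.

The unstable eigenvector points into the wedge
$$0<U\le U_0,\qquad 0\le m\le U,\qquad -U/2\le H\le0.$$
In this wedge $F,G\ge\tanh(U/2)$, so $\dot U\ge\delta bU$, while $\dot m,\dot H=O(U)$. Orbits can thus leave it only through $U=U_0$. The corresponding branch $\Gamma_\lambda$ of the unstable manifold reaches that plane, at time $0$ say, with
$$\dot U>0,\qquad m>0,\qquad m,H=O(1/b). \tag{8}$$

#### 3. The first excursion

Let $t_1\le\infty$ be the first return time of $\Gamma_\lambda$ to $U=U_0$.

**Lemma 1.** *Up to and including time $t_1$, the first two zeros of $\dot U$, if they exist, are simple, and $m<0$ at the second. If $t_1=\infty$ and there is no second zero, then $\Gamma_\lambda$ converges to a linearly stable fixed point with $U>U_0$.*

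*Proof.* The pair $(v,\mu)=(\dot U,m)$ solves (3). With $y=\dot m+m/2$, this reads
$$\begin{aligned}
\dot v&=(Ba_2-1)v-gBa_1m,\\
\dot y&=-\tfrac12y+(\tfrac14-ga_0)m+a_1v,\\
\dot m&=-\tfrac12m+y .
\end{aligned}$$
By (8), $(v,y,m)$ starts with signs $(+,+,+)$. Both $y$ and $m$ stay positive while $v\ge0$, so the first zero of $v$ is simple.

After that, $v<0$ up to and including the first zero of $m$. At that zero $y<0$. Otherwise we would have $m=\dot m=0$ and $\ddot m=a_1v<0$, making $m$ negative just before.

The signs are then $(-,-,-)$, and $y$ and $m$ stay negative while $v\le0$. This proves the first assertion. It also shows that the open octants $\pm(+,-,+)$ are not visited before the second zero of $v$.

Suppose now that $t_1=\infty$ and there is no second zero. Then $U$ and $H$ are eventually monotone, so the orbit converges to a fixed point with $U\ge U_0$. There $F=0$, so (7) puts $\kappa$ close to $\tilde x$. Since $W(\tilde x)>0$, we obtain $U=bG\ge\delta b>U_0$. The last bound in (7) gives
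$$\chi(0)=ga_0\big[1-B(a_2-a_1^2/a_0)\big]>0.$$

The smaller root of $Q$ is less than $-1/2$, and $\chi$ is positive there. Hence $\chi$ has a root $s_1$ below it. The eigenvector of $s_1$ is
$$(v,y,m)=\big(Q(s_1)/a_1,\ s_1+\tfrac12,\ 1\big),$$
with signs $(+,-,+)$. The other two eigenvalues have positive product.

If their real parts were positive, the orbit would arrive tangent to this eigenvector, whose sign pattern is excluded.

Suppose instead that they are $\pm i\Omega$. Since $(v,y,m)$ avoids an open cone around the $s_1$ eigenline, the ratio of its $s_1$ component to the norm of its central component is bounded. This ratio $\varrho$ satisfies $\dot\varrho=s_1\varrho+o(1)$, so it tends to zero. The central component rotates at rate $\Omega+o(1)$. Then $m$ changes sign infinitely often, a contradiction.

All three eigenvalues therefore have negative real part. ∎

#### 4. The two ends of the family

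Let $\Lambda$ be the set of $\lambda$ for which $t_1<\infty$, $\dot U$ has exactly one zero in $(0,t_1)$, and $\dot U(t_1)<0$. By Lemma 1, $\Lambda$ is open in $[0,1]$. The return point is continuous on $\Lambda$.

**Lemma 2.** *The orbit $\Gamma_0$ never returns to $U=U_0$. At the other end, $1\in\Lambda$ and $H(t_1)\le-\delta b$.*

*Proof.* For either end, let $\psi^*=\psi(\kappa_1)$ be the maximum of $\psi$; necessarily $1\le\kappa_1\le R$. Choose $\kappa_2$ strictly between the median and the set of maximizers. Let $I$ be whichever of $[0,\kappa_2]$ and $[\kappa_2,\infty)$ contains the median. Choose $\eta>0$ with $\psi\le\psi^*-4\eta$ on $I$.

Put $L=-H/b=\kappa u$, so that
$$\dot L=gm/b,\qquad \kappa\dot u=\kappa G-L.$$
By (7), we may assume that $|\kappa G-\psi(\kappa)|\le\eta/2$ for $U\ge U_0$ and $0\le\kappa\le R+1$. We obtain two barriers.

(a) *Until $L$ reaches $\psi^*-\eta$, the orbit stays in $\{U>U_0,\ \kappa\le\kappa_1\}$.* It enters this region by (8). On $\kappa=\kappa_1$ we have $\frac d{dt}(\kappa_1u-L)\ge\eta/2-g/b>0$. On $U=U_0$, monotonicity of $G$ in $H$ gives $G\ge(\psi^*-\eta/2)/\kappa_1$, so $\dot U>0$.

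(b) *While $L\ge\psi^*-2\eta$ and $U\ge U_0$, we have $\dot u\le-\delta$ for $\kappa\in I$, and $\kappa_2$ can be crossed only upward.* For $\kappa\le R+1$, this follows from $\kappa\dot u\le-\eta$ and $|\dot L|\le g/b$. For larger $\kappa$, use $G\le-\tanh U_0$.

*Locking.* Suppose that $L$ first reaches $\psi^*-\eta$ at time $T$. Then (b) applies throughout $[T-\eta b/g,T]$. After a time bounded independently of $b$, the orbit enters $\kappa\ge\kappa_2$ and stays there. In that region $F\le M(\kappa_2)/2<0$, so after a further bounded time $m$ is negative and remains so. For large $b$ this contradicts $\dot L(T)\ge0$. Hence (a) applies forever.

*Reversal.* As long as $\kappa\le\kappa_2$ and $U\ge U_0$, we have $F\ge M(\kappa_2)/2>0$. Thus $m>0$ and $L$ increases. The orbit cannot return to $U_0$ in this stage: first (a) applies, and afterwards $U=bL/\kappa\ge\delta b$.

The stage must end, because $L\le\kappa_2$ and $\dot m\ge-m+\delta$. So $\kappa$ reaches $\kappa_2>\kappa_1$, and by (a) it does so with $L\ge\psi^*-\eta$. By (b), $u$ then decreases strictly to $U_0/b$ in bounded time, while $L$ changes by $O(1/b)$. Since $m>0$ in the earlier stage, Lemma 1 shows that $\dot U$ has exactly one zero. ∎

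Let $(\lambda_0,1]$ be the component of $\Lambda$ containing $1$. At $\lambda_0$, the derivative $\dot U$ cannot have a second zero before $t_1$, because that simple zero would persist for nearby $\lambda$. Nor can $t_1$ be infinite. By Lemma 1 the orbit would then converge to a stable fixed point with $U>U_0$, and nearby branches would never return.

Since $\lambda_0\notin\Lambda$, the only remaining possibility is
$$\dot U(t_1)=0,\qquad m(t_1)<0\qquad\text{at }\lambda=\lambda_0. \tag{9}$$
This second zero of $\dot U$ is simple and persists. For $\lambda\in\Lambda$, the return precedes it. By continuous dependence, the return also cannot occur a fixed time earlier as $\lambda\downarrow\lambda_0$. The return point is therefore continuous on $[\lambda_0,1]$.

#### 5. Closing the loop

In the fast time $bt$, system (2) converges smoothly on compact sets to
$$\frac{dU}{d(bt)}=G(U,H),$$
with $m,H,\lambda$ frozen and averages taken against $\rho_\lambda$. Its equilibria form a normally repelling graph $U=U^*(H)$, of slope $-a_1/a_2<0$.

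By Fenichel's theorem [16], each compact piece of this graph persists as a locally invariant graph $\mathcal M$ over $(m,H,\lambda)$. This graph converges to $U^*$ in $C^1$. The flow on it converges in $C^1$ to
$$\dot m=-m+S(H),\qquad \dot H=-gm,\qquad S(H)=F(U^*(H),H).$$
Here $S(0)=0$ and $S'=a_0-a_1^2/a_2>0$.

The function $gm^2/2+\int_0^HS$ is proper and has derivative $-gm^2$. The origin of the limiting flow is thus globally attracting, and it is linearly stable.

Choose the compact piece large enough to contain in its interior all limiting forward orbits that start at $U^*=U_0$, $|m|\le1$. For large $n$, the manifold $\mathcal M$ meets $\{U=U_0,\ |m|\le1\}$ in a curve $H=\mathcal H_\lambda(m)$. This curve is bounded uniformly in $n$ and continuous in $(\lambda,m)$. Its orbits converge to the origin, so it lies in the stable manifold.

We claim that $\dot U<0$ on this curve wherever $m\le0$. Along the forward orbit from such a point, $\dot U$ is bounded, and $Ba_1$ and $Ba_2-1$ are positive and of order $b$. The first equation of (3) gives
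$$\dot U(0)=\int_0^\infty gBa_1\,m(t)\exp\Big[-\int_0^t(Ba_2-1)\,dt'\Big]dt .$$
Since $S<0$ where $U^*=U_0$, we have $F\le-\delta$ on a fixed initial time interval. On that interval $m(t)\le-\delta t$, after decreasing $\delta$. Hence $\dot U(0)\le-\delta/b+O(e^{-\delta b})<0$, as claimed.

On the plane $U=U_0$, the derivative $\dot U$ increases with $H$ and does not depend on $m$. By (9) and the claim, the continuous function
$$\lambda\longmapsto H(t_1)-\mathcal H_\lambda\big(m(t_1)\big)$$
is positive at $\lambda_0$. By Lemma 2 it is negative at $1$. At a zero $\lambda_*$, the orbit $\Gamma_{\lambda_*}$ is homoclinic. Shilnikov's theorem completes the proof of Theorem 2. ∎

#### 6. Application to power-law and log-normal graphs

Suppose a family is locking on one side of $\lambda_c$ and reversing on the other. If $4\beta c\,\Delta(\rho_{\lambda_c})>1$, Theorem 2 applies to arbitrarily short intervals around $\lambda_c$. It gives chaotic parameters that tend to $\lambda_c$ as $n\to\infty$.

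If $4\beta c\,\Delta(\rho_{\lambda_c})<1$, Theorem 1 excludes chaos near $\lambda_c$ for large $n$, because $cz/\alpha^2\le c/n$. At such a transition, the exact large-connectivity threshold is therefore
$$\boxed{\,4\beta c\,\mathrm{Var}(k)=\langle k^2\rangle.\,} \tag{10}$$

For a power law $\rho\propto x^{-\gamma}$ with $2<\gamma<3$,
$$\psi(\kappa)=\kappa\,\frac{2\kappa^{2-\gamma}-1-R^{2-\gamma}}{1-R^{2-\gamma}}\qquad(1\le\kappa\le R).$$
This is strictly concave, so the sign of $\psi'(\tilde x)$ determines the type. As $R\to\infty$,
$$\tilde x\to2^{1/(\gamma-1)},\qquad \psi'(\tilde x)\to(3-\gamma)2^{1/(\gamma-1)}-1,\qquad \Delta\to1,$$
locally uniformly in $\gamma$. The middle limit decreases through zero at $\gamma_c\approx2.392$. For large $R$, a fixed exponent below $\gamma_c$ is locking, and one above it is reversing. Theorems 1 and 2 now give the following.

**Corollary.** *Given $\beta,c>0$, some degree distribution with finite second moment makes (1) chaotic if and only if*
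$$\boxed{\,\beta c>\tfrac14.\,}$$
*In that case the distribution can be taken to be a truncated power law with exponent arbitrarily close to $\gamma_c$.*

For a log-normal law, let $\ln x$ be Gaussian with mean $\frac12\ln R$ and width $\sigma$, restricted to $[0,\ln R]$. On the part of $[1,R]$ where $W>0$, the function $\ln\psi$ is strictly concave in $\ln\kappa$. As $R\to\infty$,
$$\psi'(\tilde x)\to\operatorname{erf}(\sigma/\sqrt2)-\sqrt{2/\pi}\,e^{-\sigma^2/2}/\sigma,\qquad \Delta\to1-e^{-\sigma^2}.$$
In this limit the transition lies at $\sigma\approx0.877$, and (10) becomes $\beta c\approx0.466$.

### C. Strange attractors on bimodal graphs

A horseshoe need not attract. We now find *strange attractors*: compact invariant sets that attract an open set and contain, up to spin reversal, a dense orbit with a positive Lyapunov exponent.

**Theorem 3.** *Let $3/2\le g\le2$. There is $q>0$ with the following property. Take two positive degrees with $k_1/k_2$ sufficiently small, and with weights satisfying $k_2p_{k_2}=q\,k_1p_{k_1}$. Then (1), with $c=g/\beta$, has a strange attractor for a set of $\beta$ of positive Lebesgue measure.*

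We first construct a heteroclinic cycle between the two phase-separated states. The Appendix derives the attractors from it.

#### 1. The limit of rare hubs

Write $m_1,m_2$ for the two magnetizations, and put
$$\varepsilon=\frac{k_1}{k_2},\qquad p=\frac{q\varepsilon}{1+q\varepsilon},\qquad V=m_1+qm_2,\qquad Z=\frac{\beta k_1}{1+q}.$$
Then (1) reads
$$\dot m_1=-m_1+\tanh(ZV+H),\quad \dot m_2=-m_2+f,\quad \dot H=-g[(1-p)m_1+pm_2], \tag{11}$$
with $f=\tanh(ZV/\varepsilon+H)$.

In the limiting system, $p=0$ and $f=\operatorname{sgn}V$, with any value in $[-1,1]$ allowed at $V=0$. Its phase-separated states are $\pm P$, where $P$ is given by $(m_1,m_2,H)=(0,1,-Zq)$. Their eigenvalues are $-1$ and the roots of
$$s^2-(Z-1)s+g.$$
For $1<Z<2$ they are saddle-foci with negative divergence. The local unstable manifold of $P$ is the plane $m_2=1$.

We follow the stable manifold of $-P$ backward through three segments.

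*First segment, $f=-1$.* The solution converging to $-P$ is
$$V=-q(1-e^{-t}),\qquad H=-ZV,\qquad m_1=-(Zq/g)e^{-t}\qquad(t\ge0).$$
At $t=0$ it has $V=H=0$ and $m_2=Z/g$.

*Second segment, $V\equiv0$.* Here $f=-q^{-1}\tanh H$, and
$$\dot m_2=f-m_2,\qquad \dot f=-g(1-q^2f^2)m_2 .$$
For $q<1$, the forward orbit from $(f,m_2)=(1,1)$ enters $m_2>f$ and stays there until $f=0$. It does reach $f=0$, because the origin is a focus. Call the value of $m_2$ there $w(q)\in(0,1)$. Since
$$\frac{dm_2}{df}=\frac{m_2-f}{g(1-q^2f^2)m_2},$$
the function $w$ is continuous and strictly decreasing in $q$. Solving the linear system at $q=0$ gives
$$w(0)=\exp\Big(-\frac1\omega\arctan\frac1{2\omega}\Big),\qquad \omega=\sqrt{g-\tfrac14}.$$
The inequality $\arctan t<t$ gives $gw(0)>\frac32e^{-2/5}>1$. We can therefore choose an arbitrarily small $q$ for which
$$Z_*=g\,w(q)$$
is irrational and lies in $(1,2)$. For $Z$ near $Z_*$, the backward orbit from $(f,m_2)=(0,Z/g)$ reaches $f=1$. At that point $m_2-1$ has the sign of $Z-Z_*$.

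*Third segment, $f=1$.* At the junction, $V=\dot V=0$ and $\ddot V>0$, so the backward orbit continues into $V>0$. The sign of $m_2-1$ is preserved there.

At $Z=Z_*$ we have $m_2\equiv1$ and $V=q(1+y)$, where $y=m_1/q$. As $q\to0$, the equation for $y$ converges smoothly to
$$\ddot y-(Z-1)\dot y+gy=0,$$
with $y=-1$ and $\dot y=0$ at the junction. In backward time, $\dot y^2+gy^2$ decreases strictly to zero. For small $q$, the orbit therefore stays in $V>0$ and converges backward to $P$. Fix such a $q$.

#### 2. Persistence at a finite degree ratio

Compare a solution of (11) with a limiting solution, marked by bars. For bounded $H$,
$$(V-\bar V)(f-\bar f)\ge Vf-|V|\ge-C\varepsilon .$$
In the coordinates $(V,m_1,H)$, the function $f$ appears only in the term $qf$ of $\dot V$. All other terms are uniformly Lipschitz. In backward time, the difference $D$ of the two solutions thus satisfies
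$$(|D|^2)'\le C|D|^2+C\varepsilon .$$
Backward solutions consequently converge on bounded time intervals as $\varepsilon\to0$, uniformly for $Z$ near $Z_*$.

Near $\pm P$, system (11) extends smoothly to $\varepsilon=0$, so the fixed points and their local invariant manifolds also converge. Follow the stable manifold of $-P$ backward for a fixed long time, into a small neighborhood of $P$. Let $E(Z)$ be its height, in $m_2$, above the local unstable manifold of $P$.

For small $\varepsilon>0$, the function $E$ is analytic and has opposite signs at the ends of a short interval around $Z_*$. It therefore has a zero $Z_\varepsilon$ of finite order. At $Z_\varepsilon$ there is an orbit from $P$ to $-P$, and spin reversal supplies the return orbit.

For example, when $g=2$ and $q$ and $\varepsilon$ are small, this cycle occurs near $\beta k_1=1.52$.

## III. Conclusion

Degree heterogeneity alone can make the mean-field feedback Ising model chaotic, and it can do so exactly when $\beta c>1/4$.

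The threshold has a mechanical interpretation. While the activity per synapse stays near zero, the field behaves to linear order as a damped oscillator,
$$\ddot H+\dot H+\beta c\,\Delta\,H=0,$$
and Eq. (10) is its point of critical damping. On the overdamped side, an invariant cone restricts all recurrent motion, up to the correction in (5). On the underdamped side, the transition between locking and reversal steers an orbit onto the spiral and creates horseshoes.

Several questions remain open. The results concern the deterministic equations (1), and we have not estimated the network size needed to resolve them in Glauber dynamics. The chaotic parameter windows may be very narrow. We have proved attracting chaos only for $3/2\le\beta c\le2$, and do not know whether it exists for every $\beta c>1/4$. Finally, it is open whether the correction $(2cz/\alpha^2)^2$ in (5) can be removed at finite connectivity.

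## Appendix: Return map near the heteroclinic cycle

We complete the proof of Theorem 3. The mechanism is the standard one for saddle-foci [14,15]. We give the details because our cycle closes only after spin reversal, and because the zero of $E$ may be multiple.

We use the following case of the Mora–Viana theorem [17]; its hypotheses are also listed in Definition 1.1 of Ref. [18]. Consider the maps
$$\begin{aligned}
\bar x&=1-ax^2+C_1\sqrt\delta\,y+\tau R_1(x,a)+\tau\sqrt\delta\,R_2(x,y,a),\\
\bar y&=C_2\sqrt\delta\,x+\tau\sqrt\delta\,R_3(x,a)+\tau\delta\,R_4(x,y,a).
\end{aligned} \tag{A1}$$
Assume that $\tau$ is a fixed positive power of $\delta$, that $|C_1|$ and $|C_2|$ are bounded above and away from zero, and that the $R_i$ are bounded in $C^3$. For small $\delta$, these maps have a strange attractor for a positive-measure set of $a$ near $2$.

**Local and global maps.** Since $Z_*$ is irrational, the eigenvalues of $P$ are nonresonant at $(Z,\varepsilon)=(Z_*,0)$. A smooth family near a nonresonant hyperbolic point can be linearized, jointly in the parameters, to any prescribed finite smoothness [19]. Fix a sufficiently high smoothness, and then fix a small $\varepsilon$.

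We obtain coordinates $(\zeta,s)\in\mathbb C\times\mathbb R$ with
$$\dot\zeta=(\sigma+i\Omega)\zeta,\qquad \dot s=-\nu\sigma s,\qquad \sigma>0.$$
Here $\nu$ is close to $2/(Z_*-1)$, so $\nu>2$. Normalize so that the cycle arrives through $(0,1)$ and leaves through $(1,0)$.

Use coordinates $(\xi,s)$ on the outgoing section $\zeta=e^\xi$, with $\xi$ real. Following the connection and then reversing the spins gives a local diffeomorphism $\mathcal G$ into the section $s=1$. Let $\xi_0(Z)$ minimize $|\mathcal G(\cdot,0)|$. Then
$$\mathcal G(\xi_0+\xi,s)=A(\xi+id)+A's+O(\xi^2+s^2),$$
where $A,A'\in\mathbb C$ are independent over $\mathbb R$ and $d$ is real.

Both $d$ and $E$ are values, on the same orbit, of defining functions of the unstable manifold. They differ by a nonvanishing smooth factor, so
$$d=(Z-Z_\varepsilon)^j\,d_0(Z),\qquad d_0\ne0,\quad j\ge1.$$

A point $\zeta$ of the incoming section that makes $l$ turns takes time $T=(2\pi l-\arg\zeta)/\Omega$. It exits at
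$$\xi=\ln|\zeta|+\sigma T,\qquad s=e^{-\nu\sigma T}.$$

**First rescaling.** Evaluate $\tau=e^{-2\pi l\sigma/\Omega}$ and $\delta=\tau^{\nu-2}$ at $Z_\varepsilon$. Set
$$\xi=\xi_0+\tau X,\qquad s=\tau Y,\qquad Z=Z_\varepsilon+\tau^{1/j}r,\quad r>0.$$
The return map becomes
$$\tau\bar X=\Psi_l(X,Y,r),\qquad \bar Y=\tau\delta\,\Theta_l(X,Y,r).$$
As $l\to\infty$ we have $l\tau^{1/j}\to0$, so the dependence of the eigenvalues on $r$ is negligible. Near $Y=0$, the functions $\Psi_l$ and $\Theta_l$ therefore converge locally, with their derivatives, to
$$\Psi=\ln|\hat\zeta|-\frac\sigma\Omega\arg\hat\zeta,\qquad \Theta=e^{\nu\sigma\arg\hat\zeta/\Omega},\qquad \hat\zeta=A(X+id_0r^j)+A'Y.$$

The function $\Psi(\cdot,0,r)$ has a nondegenerate minimum at $X=-\sigma d_0r^j/\Omega$. The minimum value is $j\ln r+\text{const}$, which has a simple zero $r_0$. At this minimum, $\Psi_Y$ and $\Theta_X$ are nonzero, because $(X,Y)\mapsto(\Psi,\Theta)$ is a local diffeomorphism.

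**Second rescaling.** For large $l$ and $r$ near $r_0$, the implicit function theorem gives a solution $(X_c,Y_c)$ of
$$\partial_X\Psi_l=0,\qquad Y=\tau\delta\,\Theta_l.$$
At this point define
$$K=\tfrac12\partial_X^2\Psi_l,\qquad a=K(\tau X_c-\Psi_l)/\tau^2.$$
Since $r_0$ is a simple zero, $a\in[1,3]$ can replace $r$ as the parameter. The derivatives of $r$ with respect to $a$ are $O(\tau^2)$.

Finally, substitute
$$X=X_c-\tau ax/K,\qquad Y=Y_c-\tau^2\sqrt\delta\,a\,y.$$
Taylor's formula gives (A1), with $C_1\to K\Psi_Y\neq0$ and $C_2\to\Theta_X/K\ne0$.

Because $\nu>2$, we have $\delta\to0$ as $l\to\infty$. The Mora–Viana theorem yields strange attractors of the return map for a positive-measure set of $a$, and hence of $\beta$. Their flow orbits, together with their mirror images, are the attractors of Theorem 3. ∎

## References

[1] D. De Martino, J. Phys. A **52**, 045002 (2019).

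[2] D. Sinelshchikov, A. Poggialini, M. F. Abbate and D. De Martino, Phys. Rev. E **108**, 044204 (2023).

[3] F. Lombardi, S. Pepić, O. Shriki, G. Tkačik and D. De Martino, Nat. Comput. Sci. **3**, 254 (2023).

[4] P. Dai Pra, M. Fischer and D. Regoli, J. Stat. Phys. **152**, 37 (2013).

[5] W. Nicola, P. J. Hellyer, S. A. Campbell and C. Clopath, *Chaos in homeostatically regulated neural systems*, arXiv:1801.09997.

[6] A. Poggialini, I. Topal, F. Lombardi and D. De Martino, *Synchronization, kinematic waves and spike-phase-separation in feedback Ising neural networks on heterogeneous graphs*, arXiv:2607.28275.

[7] M. W. Hirsch, SIAM J. Math. Anal. **13**, 167 (1982); **21**, 1225 (1990).

[8] L. Niu and Y. Wang, *Non-oscillation principle for eventually competitive and cooperative systems*, arXiv:1809.10068.

[9] R. Ortega and L. A. Sánchez, Proc. Amer. Math. Soc. **128**, 2911 (2000).

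[10] M. Margaliot and E. D. Sontag, *Compact attractors of an antithetic integral feedback system have a simple structure*, bioRxiv (2019).

[11] L. P. Shilnikov, Sov. Math. Dokl. **6**, 163 (1965); C. Tresser, Ann. Inst. H. Poincaré A **40**, 441 (1984).

[12] B. Deng and G. Hines, Chaos **12**, 533 (2002).

[13] D. D. Novaes and M. A. Teixeira, *Shilnikov problem in Filippov dynamical systems*, arXiv:1504.02425.

[14] P. Gaspard, R. Kapral and G. Nicolis, J. Stat. Phys. **35**, 697 (1984).

[15] A. Pumariño and J. A. Rodríguez, *Coexistence and Persistence of Strange Attractors*, Lecture Notes in Mathematics 1658 (Springer, 1997); A. J. Homburg, Nonlinearity **15**, 1029 (2002).

[16] N. Fenichel, Indiana Univ. Math. J. **21**, 193 (1971); J. Differential Equations **31**, 53 (1979).

[17] L. Mora and M. Viana, Acta Math. **171**, 1 (1993).

[18] M. Benedicks and L. Palmisano, *Coexistence phenomena in the Hénon family*, arXiv:1811.00517.

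[19] Yu. S. Ilyashenko and S. Yu. Yakovenko, Russian Math. Surveys **46**(1), 1 (1991).
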